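\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{A Square-Root Law for Communication in Linear Time-Invariant Integral Control of Randomly Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how much communication linear time-invariant (LTI) integral control needs in a network of $m$ identical stable subsystems whose outputs are mixed by a dense Gaussian matrix. The cost of a controller is formed from $\mathcal H_\infty$ norms that measure noise amplification and tracking lag. The following statements hold with probability tending to one as $m\to\infty$. Below an explicit critical coupling strength, decentralized integral control has bounded cost. Above it, every LTI controller that removes static errors with at most $m^{1/2-\epsilon}$ scalar signals per node has cost at least $\exp(m^{\epsilon/3-o(1)})$, whatever its order and its communication graph. A distributed averaging PI-controller on a square grid, with $4\sqrt m$ signals per node, has cost at most $m^3$. On a rectangular grid, the threshold is the length of the longer side. The lower bound extends to arbitrary plant dynamics under a condition on the steady-state gains.
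\end{abstract}

\section{Introduction}
\label{sec:intro}
Integral action is the usual way to remove static errors, and in a large system it has to be shared among many local controllers. These may work in isolation, which is decentralized control, or exchange signals, which is distributed control. Andreasson, Dimarogonas, Sandberg and Johansson \cite{ADSJ} studied this choice for a general linear system with $m$ sensor/actuator pairs. They showed that decentralized PI-control fails when a certain matrix is rank deficient, and proposed that neighbors average one scalar integral state. For a general system they gave a condition for zero static error, assuming that the closed loop is stable. This leaves the question of how much communication integral control really needs.

As a question of existence, it has the answer that usually none is needed. A stable plant with a generic static gain admits a stabilizing decentralized integral controller, by the theorem of Fisher and Fuller \cite{FF}; see \cite{Davison} for the general decentralized servomechanism problem. We show that the answer is very different if the controller must also perform acceptably. For identical stable subsystems with dense Gaussian coupling above a critical strength, LTI control with polynomial cost requires about $\sqrt m$ scalar signals per node. No choice of graph, pairing or controller order avoids this, even if the designer knows the plant exactly. Conversely, about $\sqrt m$ signals suffice on a square grid, with a controller built from nearest-neighbor averaging.

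Earlier work on decentralized integral control gives conditions on the static gain for stability under detuning and loop failure \cite{CM,CSP}. Bounds on the performance lost through decentralization of a given plant are derived in \cite{GSS,Kariwala}. For consensus-type systems on lattices, local feedback is known to have costs that grow polynomially or logarithmically with the size \cite{TMSB,TS}. On the constructive side, Wang, Fullmer, Liu and Morse \cite{WFLM} solve the distributed set-point problem for general linear systems. In their observer-based design neighbors exchange estimates of the entire state, and hence at least $m$ signals. We are not aware of an earlier superpolynomial lower bound that covers controllers of every order and every sparse architecture, or of matching bounds on the number of signals.

Several of our tools are borrowed. The critical coupling is May's threshold for the stability of a random system \cite{May}. Counting sign patterns to show that few parameters cannot fit generic data goes back to Warren \cite{Warren}. Our determinant estimates adapt the heat-flow and characteristics methods of random matrix theory \cite{FG,Grela,vSW}. Subharmonic functions were used for feedback limitations by Boyd and Desoer \cite{BD}, and our use of them is modeled on Sibony's lower bounds for invariant metrics \cite{Sibony}. The controller combines the averaging of \cite{ADSJ,SDB} with the block partition used in parallel matrix--vector multiplication \cite{HLP}.

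Section~\ref{sec:model} defines the plants, the controllers and the cost. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} analyzes the distributed PI-controller. Section~\ref{sec:network} combines the two for networks of identical subsystems. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Model and problem setup}
\label{sec:model}
We use the model of \cite{ADSJ},
\begin{equation}
\dot x=Ax+Bu+d,\qquad y=Cx+\eta,\qquad e=r-y,
\label{eq:plant}
\end{equation}
with state $x\in\R^n$, input and output $u,y\in\R^m$, disturbance $d$, measurement noise $\eta$ and reference $r$, where $n\ge m\ge2$. Put $H(s)=(sI-A)^{-1}B$ and $P(s)=CH(s)$. Matrix norms are spectral norms, $\|\cdot\|_\infty$ is the supremum over $\Cx_+=\{\re s>0\}$, and logarithms are natural.

The output matrix consists of a nominal part and a random coupling:
\begin{equation}
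C=C_0+\sigma G,\qquad \sigma>0,\qquad G_{ij}\ \text{independent and}\ \mathcal N(0,1/m).
\label{eq:C}
\end{equation}
The matrices $A,B,C_0$ are deterministic. The controller is chosen after $G$ is revealed. We will use the standard bound \cite[Theorem~II.13]{DS}
\begin{equation}
\Pr\big(\sqrt m\,\|G\|>\sqrt m+\sqrt n+w\big)\le e^{-w^2/2},\qquad w>0.
\label{eq:normG}
\end{equation}
The lower bound requires the coupling to be strong compared with the nominal steady-state gains.

\begin{assumption}
\label{ass}
The space of steady states $\mathcal X=\{x:Ax\in\im B\}$ has dimension $m$. Let the columns of $U$ be an orthonormal basis of $\mathcal X$, and let $\alpha_1,\dots,\alpha_m$ be the singular values of $C_0U$. The number $\tau\in(0,1]$ satisfies
\[
\frac1m\sum_{j=1}^m\frac{\sigma^2}{\alpha_j^2+\tau\sigma^2}\ge1.
\]
\end{assumption}

A controller is a law $u=K(s)e$, where $K$ is meromorphic in $\Cx_+$ and $\det(I+PK)\not\equiv0$. It may thus be unstable, contain delays, or have infinite order. Define
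\[
S=(I+PK)^{-1},\qquad R=HKS,
\]
so that $R$ maps $r-\eta$ to $x$. We call $K$ \emph{admissible} if $R$ is holomorphic in $\Cx_+$ and has a limit $R(0)$ at the origin with $CR(0)=I$. Every finite-dimensional controller that stabilizes \eqref{eq:plant} and tracks all constant references is admissible. Its performance is measured by
\begin{equation}
M=\|R\|_\infty,\qquad T=\Big\|\frac{R(s)-R(0)}{s}\Big\|_\infty,\qquad \Omega=\|sR(s)\|_\infty,\qquad J=M+T\Omega .
\label{eq:cost}
\end{equation}
Here $M$ and $\Omega$ are the gains from the noise to $x$ and to $\dot x$. The lag $T$ is the gain from $\dot r$ to the deviation $x-R(0)r$. The product $T\Omega$ compares the slowest and the fastest time scales of the loop, and does not depend on the unit of time. Remark~\ref{rem:mixed} relates the cost $J$ to the usual mixed-sensitivity criterion.

A controller \emph{uses $\ell$ signals per node} on a graph with $m$ nodes if it is a well-posed interconnection of the following kind. Each node reads one component of $e$ and sets one component of $u$. It receives at most $\ell$ scalar signals from its neighbors, and produces at most $\ell$ scalar signals for them. Its outputs are arbitrary LTI functions of its inputs. The case $\ell=0$ is decentralized control, with any pairing of sensors and actuators.

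It is convenient to treat a larger class. A block diagram with $q$ scalar blocks is a system of equations $w=\Theta(s)w+[e^T,0,0]^T$, where $\Theta$ has at most $q$ nonzero entries and $u$ consists of the components $m+1,\dots,2m$ of $w$. If $q\ge m$, deleting or adding unused signals gives $w$ the dimension $4q$. Accordingly, let
\[
\mathcal K_q=\Big\{[0\ \ I_m\ \ 0]\,(I-\Theta)^{-1}[I_m\ \ 0\ \ 0]^T:\ \Theta\in\Cx^{4q\times4q}\text{ has at most $q$ nonzero entries},\ \det(I-\Theta)\ne0\Big\}.
\]
A controller has \emph{complexity at most $q$} if $K(s)$ lies in the closure of $\mathcal K_q$ for all $s\in\Cx_+$ outside a discrete set. The orders of the blocks are not counted. A controller that uses $\ell$ signals per node has complexity at most $m(\ell+1)^2$.

\section{Decentralized and sparse control}
\label{sec:lower}
Every controller has complexity at most $m^2$. The next theorem shows that, under Assumption~\ref{ass}, polynomial cost requires nearly this much.

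\begin{theorem}
\label{th:lower}
There are absolute constants $c,c'>0$ with the following property. Let the system \eqref{eq:plant}, \eqref{eq:C} satisfy Assumption~\ref{ass}, and let $q\ge m$ be an integer. With probability at least $1-3n^{-q}$, every admissible controller of complexity at most $q$ satisfies
\begin{equation}
\mu(\mu+\chi^2)\ge\frac{c\,\tau^4\,m}{\sqrt q\,(\log n)^{3/2}},
\label{eq:tradeoff}
\end{equation}
where $\mu=\log\big(n(1+\sigma M)\big)$ and $\chi=\log\big(n(1+\sigma^2T\Omega)\big)$. In particular,
\begin{equation}
\log\big(n(1+\sigma)^2(1+J)\big)\ge\frac{c'\,\tau^{4/3}}{\sqrt{\log n}}\Big(\frac{m^2}{q}\Big)^{1/6}.
\label{eq:Jbound}
\end{equation}
\end{theorem}

\begin{note}
Assumption~\ref{ass} is a quantitative version of the rank deficiency in \cite[Theorem~1]{ADSJ}. If $B$ has full column rank, the nullity of $\left[\begin{smallmatrix}A&B\\C_0&0\end{smallmatrix}\right]$ is the number of $\alpha_j$ that vanish. Nullity $\tau m$ therefore gives the inequality of the assumption for every $\sigma>0$. The inequality also holds when no $\alpha_j$ vanishes, provided that $\sigma$ is large enough and $\tau<1$.
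\end{note}

The idea of the proof is that a controller with few blocks cannot make the return difference determinant much larger or smaller than is typical for a Gaussian matrix. The typical value is a maximum over a scalar parameter $t$. The maximizer is at least $\tau$ at $s=0$, because of the integral action, and is zero for large $s$. Stability allows it to change only slightly when $s$ grows by a constant factor. The loop must therefore span very many time scales.

For a complex matrix $V=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ of rank $m$, with $X\in\Cx^{m\times m}$ and $Y\in\Cx^{n\times m}$, define for $t\ge0$
\begin{align*}
f_V(t)&=\log\det(X^*X+tY^*Y),& \phi_V(t)&=f_V(t)-mt,\\
g_V(t)&=\log\det\big((X+GY)^*(X+GY)+tY^*Y\big),& \Phi_V&=\sup_{t\ge0}\phi_V(t).
\end{align*}
These functions are finite for $t>0$, and $f_V$ is nondecreasing. Multiplying $V$ from the right by an invertible matrix adds the same constant to all four quantities. Their differences thus depend only on the column space of $V$. Throughout this section, $\varepsilon=1/(64n^3)$.

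\begin{lemma}
\label{lem:basic}
(i) The function $\phi_V$ has a unique maximizer $t_V$, which lies in $[0,1]$. Both $t_V$ and $\Phi_V$ are continuous in $V$, and
\begin{equation}
\phi_V(t)\le\Phi_V-\tfrac m4(t-t_V)^2,\qquad 0\le t\le1.
\label{eq:concave}
\end{equation}
(ii) Suppose that $\|G\|\le3\sqrt n$ and $\|(V'-V)x\|\le\varepsilon\|Vx\|$ for all $x$. Then $|f_V(t)-f_{V'}(t)|\le1$ and $|g_V(t)-g_{V'}(t)|\le1$ for $m^{-2}\le t\le1$, and $|\Phi_V-\Phi_{V'}|\le2$.
\end{lemma}

\begin{proof}
(i) We may assume that $V^*V=I$ and that $Y^*Y$ is diagonal, with entries $y_j\in[0,1]$. Then $f=f_V$ is given by $f(t)=\sum_j\log(1-y_j+ty_j)$. If $Y=0$, then $t_V=0$ and \eqref{eq:concave} is clear. Otherwise $f'>0$, $f'(1)\le m$, and $f''\le-(f')^2/m$ by the Cauchy--Schwarz inequality. So $\phi_V$ is strictly concave and $t_V\in[0,1]$.

The function $b=m/f'$ satisfies $b'\ge1$ and $\phi_V'=m(1/b-1)$. For $t_V<t\le1$ we get $b(t)\ge1+t-t_V$, and hence $\phi_V'(t)\le-m(t-t_V)/2$. For $0<t<t_V$ we get $0<b(t)\le1-(t_V-t)$, and hence $\phi_V'(t)\ge m(t_V-t)$. Integration gives \eqref{eq:concave}. Continuity follows since $e^{\phi_V(t)}$ is jointly continuous in $V$ and $t\in[0,1]$, and the maximizer is unique.

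(ii) Both $f_V(t)$ and $g_V(t)$ have the form $\log\det((QV)^*QV)$, with $Q=\left[\begin{smallmatrix}I&0\\0&\sqrt tI\end{smallmatrix}\right]$ or $Q=\left[\begin{smallmatrix}I&G\\0&\sqrt tI\end{smallmatrix}\right]$. In either case $\|Q\|\le4\sqrt n$ and $\|Q^{-1}\|\le4m\sqrt n$. Therefore $\|QV'x\|/\|QVx\|$ is within $16mn\varepsilon\le1/(4n)$ of one, and the logarithms of the determinants differ by at most $-2m\log(1-1/(4n))\le1$. Since $f_V$ is nondecreasing, $\Phi_V\le1+\max_{1/m\le t\le1}\phi_V(t)\le2+\Phi_{V'}$. The same holds with $V$ and $V'$ exchanged.
\end{proof}

We next show that $\Phi_V$ predicts the value of $g_V$ near zero. What matters is that the exponents below grow essentially as $k^2$, with no factor $m$.

\begin{lemma}
\label{lem:moments}
Let $1\le k\le m/2$ be an integer, $\delta=k/m$ and $\Lambda=1+\log(1/\delta)$. For every deterministic $V$ of rank $m$,
\begin{align}
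\E\exp\big(k(g_V(4\delta^2)-\Phi_V)\big)&\le\exp(6k^2\Lambda),\label{eq:mom1}\\
\E\exp\big(k(\phi_V(t)-g_V(\delta^2))\big)&\le\exp(6k^2\Lambda/\sqrt t),\qquad0<t\le1.\label{eq:mom2}
\end{align}
\end{lemma}

\begin{proof}
By continuity and Fatou's lemma we may assume that $Y$ has rank $m$, and then that $Y^*Y=I$. For $a>0$ write
\[
Z=X+GY,\qquad g(G,a)=\log\det(Z^*Z+aI),\qquad\Gamma=(Z^*Z+aI)^{-1},\qquad p=\tr\Gamma .
\]
Then $g(0,a)=f_V(a)$, $\partial_ag=p$ and $\partial_a^2g=-\tr\Gamma^2\ge-p/a$.

Let $D=\partial Z/\partial G_{ij}$. Its $i$th row is the $j$th row of $Y$, and its other rows are zero. With $\omega_{ij}=\tr(\Gamma Z^*D)=(Y\Gamma Z^*)_{ji}$, and since $D$ has rank at most one,
\[
\frac{\partial g}{\partial G_{ij}}=2\re\omega_{ij},\qquad
\frac{\partial^2g}{\partial G_{ij}^2}=2\tr(\Gamma D^*D)-2\tr(\Gamma D^*Z\Gamma Z^*D)-2\re(\omega_{ij}^2).
\]
Summed over $i$ and $j$, the two traces give $mp$ and $p\tr(Z\Gamma Z^*)=p(m-ap)$. Moreover $\sum|\omega_{ij}|^2=\tr(Z\Gamma^2Z^*)\le p$. The gradient and the Laplacian with respect to $G$ thus satisfy
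\begin{equation}
\|\nabla_Gg\|^2\le4p,\qquad|\Delta_Gg-2ap^2|\le2p,
\label{eq:laplace}
\end{equation}
where $\|\nabla_Gg\|$ is the Euclidean norm. We also use the heat equation $\frac{d}{d\theta}\E h(\sqrt\theta G)=\frac1{2m}\E(\Delta h)(\sqrt\theta G)$, valid for smooth $h$ whose derivatives grow at most polynomially.

To prove \eqref{eq:mom1}, let $\nu=4k^2+2k+2$ and consider the polynomial $h(G,\zeta)=\det(Z^*Z+\|\zeta\|^2I)^k$, $\zeta\in\R^\nu$. With $a=\|\zeta\|^2>0$,
\begin{align*}
\Delta_Gh&\le h\big(2kap^2+(4k^2+2k)p\big),\\
\Delta_\zeta h&=2\nu\,\partial_ah+4a\,\partial_a^2h\ge h\big(4k^2ap^2+(2\nu-4)kp\big).
\end{align*}
Hence $\Delta_Gh\le\Delta_\zeta h/(2k)$, and by continuity this holds at $\zeta=0$ too. Let $\zeta\sim\mathcal N(0,I/(2km))$ be independent of $G$, and fix $\zeta_0$ with $\|\zeta_0\|=2\delta$. By the heat equation in both variables, $\E h(\sqrt\theta G,\zeta_0+\sqrt{1-\theta}\,\zeta)$ is nonincreasing in $\theta\in[0,1]$. Therefore
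\[
\E e^{kg_V(4\delta^2)}\le\E e^{kf_V(\|\zeta_0+\zeta\|^2)}.
\]
For every $t\ge0$,
\[
f_V(t)\le f_V((1-\delta)t)-m\log(1-\delta)\le\Phi_V+m(1-\delta)t+2k.
\]
A Gaussian integral gives $\E e^{km(1-\delta)\|\zeta_0+\zeta\|^2}=\delta^{-\nu/2}e^{4k^2(1-\delta)}$. Since $\nu/2\le4k^2$, \eqref{eq:mom1} follows.

To prove \eqref{eq:mom2}, put $\xi=\sqrt t$, $w(\theta)=\delta+\xi(1-\theta)$ and $F(\theta)=\E e^{-kg(\sqrt\theta G,\,w(\theta)^2)}$. By \eqref{eq:laplace} and $(2k+1)/m\le3\delta$,
\[
F'\le k\,\E\Big[e^{-kg}\Big(-\frac{(wp)^2}m+3\delta p+2\xi wp\Big)\Big]\le km\Big(\xi+\frac{3\delta}{2w}\Big)^2F,
\]
where the last step maximizes over $wp$. Now $\int_0^1\xi w^{-1}d\theta=\log(1+\xi/\delta)\le\Lambda$ and $\int_0^1w^{-2}d\theta\le1/(\delta\xi)$. Also $F(0)\le e^{-kf_V(t)}$. Thus
\[
\log F(1)\le-k\phi_V(t)+3k^2\Lambda+\frac{9k^2}{4\xi},
\]
which implies \eqref{eq:mom2}.
\end{proof}

Since the controller depends on $G$, these estimates must be made uniform. Let $\mathcal V_q$ be the set of column spaces of the matrices
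\begin{equation}
\begin{bmatrix}I+C_0H(s)K\\ \sigma H(s)K\end{bmatrix},\qquad K\in\mathcal K_q,\quad s\in\Cx,\quad\det(sI-A)\ne0.
\label{eq:Vq}
\end{equation}
All these matrices have rank $m$, and $\mathcal V_q$ does not depend on $G$.

\begin{lemma}
\label{lem:uniform}
There is an absolute constant $c_0\ge1$ such that the following holds. Let $q\ge m$ and $k=\lceil\sqrt{c_0q\log n}\,\rceil\le m/2$. Define $\delta,\Lambda$ as in Lemma~\ref{lem:moments}, and put $\lambda=11k\Lambda$. With probability at least $1-3n^{-q}$, we have $\|G\|\le3\sqrt n$, and every $V$ with column space in the closure of $\mathcal V_q$ satisfies
\begin{align}
g_V(4\delta^2)&\le\Phi_V+\lambda,\label{eq:A}\\
\phi_V(t)&\le g_V(\delta^2)+\lambda/\sqrt t,\qquad1/m\le t\le1.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Note that $q\le m^2$. We first construct a finite net in $\mathcal V_q$. We use Warren's theorem in the form of \cite[Corollary~2.1]{GJ}: $N$ real polynomials of degree at most $b$ in $v\le N$ variables take at most $(8ebN/v)^v$ sign patterns in $\{-,0,+\}^N$.

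Fix $q$ positions for the nonzero entries of $\Theta$, which can be done in at most $(4q)^{2q}$ ways. After multiplication by $\det(sI-A)\det(I-\Theta)$, the matrix \eqref{eq:Vq} becomes a polynomial $V$ in $s$ and these entries, of degree at most $n+4q\le5n^2$. The orthogonal projection $V(V^*V)^{-1}V^*$ has $2(m+n)^2\le8n^2$ real coordinates, all in $[-1,1]$. They have the form $\pi_i/\pi_0$, where $\pi_0=\det(V^*V)>0$ and the $\pi_i$ are real polynomials of degree at most $10n^3$ in $2q+2$ real variables.

The signs of the polynomials $\pi_i-j\frac{\varepsilon}{3n}\pi_0$, for integers $|j|\le3n/\varepsilon$, determine each coordinate to within $\varepsilon/(3n)$. They therefore determine the projection to within $\varepsilon$. Pick one member of $\mathcal V_q$ for each choice of positions and each sign pattern that occurs. By Warren's theorem, the resulting net has at most $n^{c_0q}\le e^{k^2}$ members, for an absolute constant $c_0\ge1$.

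For each member $V'$ of the net, apply Markov's inequality to \eqref{eq:mom1}. Apply it also to \eqref{eq:mom2}, at a point $t\in[1/m,1]$ that maximizes the deterministic function $\phi_{V'}(t)-8k\Lambda/\sqrt t$. This shows that $V'$ satisfies \eqref{eq:A} and \eqref{eq:B} with $8k\Lambda$ in place of $\lambda$, except with probability $2e^{-2k^2}$. By \eqref{eq:normG} with $w=m$, we have $\|G\|\le3\sqrt n$ except with probability $e^{-2k^2}$. The total probability of failure is at most $3e^{-k^2}\le3n^{-q}$.

Let $V$ span any member of $\mathcal V_q$, and let $V'$ be the projection of $V$ onto the nearest member of the net. Then $V'$ spans that member, and $\|(V'-V)x\|\le\varepsilon\|Vx\|$. Since $8k\Lambda+3\le\lambda$, Lemma~\ref{lem:basic}(ii) gives \eqref{eq:A} and \eqref{eq:B} for $V$. They extend to the closure by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
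Both $\mu$ and $\chi$ lie between $\log2$ and the left side of \eqref{eq:Jbound}, so \eqref{eq:Jbound} follows from \eqref{eq:tradeoff}. Let $k$ be as in Lemma~\ref{lem:uniform}. If $k>m/2$, then $m/\sqrt{q\log n}\le4\sqrt{c_0}$, and \eqref{eq:tradeoff} holds for small $c$. Assume therefore that $k\le m/2$, and fix $G$ in the event of Lemma~\ref{lem:uniform}. Since $\lambda$ is at most an absolute constant times $\sqrt q(\log n)^{3/2}$, it suffices to prove
\begin{equation}
\mu(\mu+\chi^2)\ge c_1\tau^4m/\lambda .
\label{eq:goal}
\end{equation}
Here and below, $c_1,c_2,c_3$ are positive absolute constants.

Let $K$ be admissible, of complexity at most $q$. We may assume that $M,T,\Omega$ are finite. They are then also positive, because $R(0)\ne0$. Put $L=1+\log(1+\sigma^2M^2)\le2\mu$. We may further assume that
\begin{equation}
768\,L\lambda\,\delta^{-1/3}\le m\tau^2.
\label{eq:small}
\end{equation}
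Indeed, $m/\lambda=1/(11\delta\Lambda)$ and $\delta^{1/3}\Lambda\le3$. If \eqref{eq:small} fails, then $L^2\ge c_2\tau^4m/\lambda$, which gives \eqref{eq:goal}. Note that \eqref{eq:small} implies $m\tau^2\ge768$.

For $s\in\Cx_+\cup\{0\}$ define
\[
X(s)=I-\sigma GR(s),\qquad Y(s)=\sigma R(s).
\]
Then $X+GY=I$, so the corresponding matrix $V(s)$ has rank $m$. We write $f_s,\phi_s,\Phi_s,g_s,t_s$ for the quantities belonging to $V(s)$. Outside a discrete set, $V(s)$ is the matrix \eqref{eq:Vq} with $K=K(s)$, multiplied from the right by $S(s)$. By continuity, \eqref{eq:A} and \eqref{eq:B} hold for $V(s)$ at every $s\in\Cx_+$.

\emph{Step 1: bounds on $\Phi_s$.} We have $g_s(t)=\log\det(I+tY^*Y)\ge0$. Hence \eqref{eq:A} gives
\begin{equation}
\Phi_s\ge-\lambda .
\label{eq:Philow}
\end{equation}
For $0\le x\le\sigma^2M^2$,
\[
\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le L\log\frac{1+4x}{1+x}.
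\]
The first inequality is equivalent to $\log(1+x)\le x$, and the second uses $y\le\log(1+3y)$ on $[0,1]$. Summing over the eigenvalues of $\delta^2Y^*Y$ and using \eqref{eq:A}, we obtain
\[
g_s(\delta^2)\le L\big(g_s(4\delta^2)-g_s(\delta^2)\big)\le L\big(\Phi_s-g_s(\delta^2)+\lambda\big).
\]
Consequently, if $\Phi_s-g_s(\delta^2)\le w$ for some $w\ge\lambda$, then $\Phi_s\le3Lw$.

If $t_s\ge\tau/4$, then \eqref{eq:B} at $t=t_s$ allows $w=2\lambda/\sqrt\tau$. Thus $\Phi_s\le W$, where
\[
W=6L\lambda/\sqrt\tau .
\]
If $t_s<\tau/4$, we use \eqref{eq:B} at $t=\max(t_s,\delta^{2/3})$, where $\phi_s(t)\ge\Phi_s-m\delta^{2/3}$. Since $m\delta^{2/3}=k\delta^{-1/3}$, this allows $w=2\lambda\delta^{-1/3}$. By \eqref{eq:small}, $\Phi_s\le m\tau^2/128$, which is at most $m(t-t_s)^2/8$ for every $t\ge\tau/2$. In both cases, \eqref{eq:concave} yields
\begin{equation}
W-\phi_s(t)\ge\tfrac m8(t-t_s)^2\qquad\text{for all }s\in\Cx_+,\ \tau/2\le t\le1.
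\label{eq:key}
\end{equation}

\emph{Step 2: the maximizer moves slowly.} Let $0<s_1\le s_2\le7s_1/6$ be real, with $t_{s_1},t_{s_2}\ge\tau/2$. We claim that
\begin{equation}
|t_{s_1}-t_{s_2}|\le\sqrt{128\,W/m}.
\label{eq:slow}
\end{equation}
For fixed $t>0$, the Cauchy--Binet formula writes $e^{f_s(t)}$ as a sum of squared moduli of functions of $s$. These are holomorphic in $\Cx_+$ because $R$ is. So $f_s(t)$ is subharmonic in $s$, and $\psi_i(s)=W-\phi_s(t_{s_i})$ is superharmonic for $i=1,2$. It is nonnegative by \eqref{eq:key}, and $\psi_i(s_i)\le W+\lambda\le2W$ by \eqref{eq:Philow}.

Let $\langle\cdot\rangle$ denote the mean over the circle $|s-s_1|=s_1/2$. Both points $s_i$ lie within a third of the radius from the center, where the Poisson kernel is at least $1/2$. Hence $\langle\psi_i\rangle\le2\psi_i(s_i)\le4W$. On the other hand, \eqref{eq:key} gives $\psi_1+\psi_2\ge m(t_{s_1}-t_{s_2})^2/16$ everywhere. Taking the mean proves \eqref{eq:slow}.

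\emph{Step 3: low and high frequencies.} The columns of $(sI-A)R(s)$ lie in the complex span of the columns of $B$. Letting $s\to0$ gives $R(0)=UQ$ for some $Q$, which is invertible because $CR(0)=I$. Thus $X(0)=C_0UQ$ and $Y(0)=\sigma UQ$. Up to an additive constant,
\[
f_0(t)=\sum_j\log(\alpha_j^2+t\sigma^2).
\]
Assumption~\ref{ass} says that $\phi_0'(\tau)\ge0$, so $t_0\ge\tau$.

For real $s>0$ we have $\|V(s)-V(0)\|\le4\sqrt n\,\sigma Ts$. Also $\|x\|\le4\sqrt n\|V(0)x\|$, since $[I\ \ G]V(0)=I$. Lemma~\ref{lem:basic}(ii) thus applies to $V(0)$ and $V(s_-)$, where $s_-=1/(1024n^4\sigma T)$. It gives $\Phi_{s_-}-\phi_{s_-}(t_0)\le3$. By \eqref{eq:concave}, $|t_{s_-}-t_0|\le\sqrt{12/m}\le\tau/4$, and so $t_{s_-}\ge3\tau/4$.

For real $s\ge s_+=4\sqrt n\,\sigma\Omega$ we have $\|Y\|\le1/(4\sqrt n)$ and $\|I-X\|\le3/4$. Hence $Y^*Y\preceq X^*X$, so that $f_s'(t)\le m/(1+t)$ and $t_s=0$. In particular $s_-<s_+$.

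\emph{Step 4: counting time scales.} Since $t_s$ is continuous, $[s_-,s_+]$ contains an interval on which $t_s\ge\tau/2$, with the values $3\tau/4$ and $\tau/2$ at its ends. We have
\[
\log(s_+/s_-)=\log(4096\,n^{9/2}\sigma^2T\Omega)\le17\chi .
\]
The interval can therefore be crossed in at most $1+17\chi/\log(7/6)\le121\chi$ steps of ratio at most $7/6$. By \eqref{eq:slow},
\[
\tau/4\le121\chi\sqrt{128\,W/m}.
\]
This means that $L\chi^2\ge c_3\tau^{5/2}m/\lambda$, and \eqref{eq:goal} follows.
\end{proof}

\section{Distributed PI-control by averaging}
\label{sec:upper}
We now turn to a controller that meets the bound. In this section $A,B,C$ are arbitrary. Let $m=m_1m_2$ with $m_1\le m_2$, and let the communication graph be the $m_1\times m_2$ grid. Node $(i,j)$ lies in row $i$ and column $j$, and $i'\sim i$ means that two valid indices differ by one. The case $m_1=1$ is a string.

Let $K^P$ be diagonal, and let $K^I\in\R^{m\times m}$ be arbitrary. Write $e^j\in\R^{m_1}$ for the errors in column $j$. Write $K^I_{[ij]}\in\R^{m_2\times m_1}$ for the block of $K^I$ that maps $e^j$ to the inputs in row $i$. Node $(i,j)$ stores this block and its own proportional gain $K^P_{ij}$. It has states $v_{ij}\in\R^{m_1}$ and $z_{ij}\in\R^{m_2}$, and runs
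\begin{equation}
\begin{aligned}
\dot v_{ij}&=\gamma\,\iota_i(e_{ij}-\iota_i^Tv_{ij})-\gamma\sum_{i'\sim i}(v_{ij}-v_{i'j}),\\
\dot z_{ij}&=m_2K^I_{[ij]}v_{ij}-\gamma\sum_{j'\sim j}(z_{ij}-z_{ij'}),\\
u_{ij}&=K^P_{ij}e_{ij}+\iota_j^Tz_{ij},
\end{aligned}
\label{eq:dapi}
\end{equation}
where $\iota_i$ is the $i$th unit vector and $\gamma>0$. Thus each column agrees on its errors, and each row averages its integral states. A node produces $m_1+m_2$ signals and receives at most twice as many, so \eqref{eq:dapi} uses $4m_2$ signals per node.

\begin{theorem}
\label{th:upper}
Assume that the centralized controller $K^P+K^I/s$ stabilizes \eqref{eq:plant}, i.e., that $\left[\begin{smallmatrix}A-BK^PC&BK^I\\-C&0\end{smallmatrix}\right]$ is Hurwitz. Then for all sufficiently large $\gamma$, the system \eqref{eq:plant} with the controller \eqref{eq:dapi} is exponentially stable, and $e(t)\to0$ for all constant $r,d,\eta$. As $\gamma\to\infty$, its values of $M,T,\Omega$ converge to those of the centralized controller.
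\end{theorem}

\begin{proof}
The assumption implies that $K^I$ is invertible. Let $\mathcal L_1$ and $\mathcal L_2$ be the Laplacians of a column and of a row. Collect the $a$th components of $v_{1j},\dots,v_{m_1j}$ in a vector $w$. Then
\[
\dot w=-\gamma(\mathcal L_1+\iota_a\iota_a^T)w+\gamma\iota_ae_{aj}.
\]
The matrix $\mathcal L_1+\iota_a\iota_a^T$ is positive definite and maps the all-ones vector to $\iota_a$. Hence $v_{ij}=F_i(s/\gamma)e^j$, where $F_i$ is stable and $F_i(0)=I$. Furthermore,
\[
z_{ij}=\frac1s\sum_{j'}\tilde F_{jj'}(s/\gamma)K^I_{[ij']}v_{ij'},\qquad\tilde F(s)=m_2\,s(sI+\mathcal L_2)^{-1}.
\]
Here $\tilde F$ is stable and proper, and all entries of $\tilde F(0)$ equal one. The controller therefore has the transfer matrix $K^P+F(s/\gamma)/s$, where $F$ is stable, proper and independent of $\gamma$, and $F(0)=K^I$. This equals
\[
K^P+\frac{K^I}s+D_\gamma(s),\qquad D_\gamma(s)=\frac{F(s/\gamma)-F(0)}s,\qquad\|D_\gamma\|_\infty=\frac{\|D_1\|_\infty}\gamma .
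\]

The state matrix of \eqref{eq:dapi} is block triangular. It has a semisimple zero eigenvalue of multiplicity $m$, and its other eigenvalues are negative. After a change of coordinates, \eqref{eq:dapi} is thus the parallel connection of the centralized PI-controller and an exponentially stable realization of $D_\gamma$.

Let $R,S$ belong to the centralized loop, and let $\Pi$ be its transfer matrix from a signal added to $u$ to the state $x$. It is stable and strictly proper. By the small-gain theorem, the closed loop with \eqref{eq:dapi} is exponentially stable once $\|C\Pi\|_\infty\|D_\gamma\|_\infty<1$. For constant $r,d,\eta$ it then converges to an equilibrium, at which the integrators force $e=0$. Its transfer matrix from $r-\eta$ to $x$ is
\[
R_\gamma=R+\Pi D_\gamma(I+C\Pi D_\gamma)^{-1}S .
\]
The functions $\Pi$, $s\Pi$, $S$ and $S/s$ are bounded in $\Cx_+$. Hence $R_\gamma(0)=R(0)$, and $R_\gamma-R$, $s(R_\gamma-R)$ and $(R_\gamma-R)/s$ tend to zero uniformly.
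\end{proof}

\section{Networks of identical subsystems}
\label{sec:network}
\subsection{Introduction}
Fix a single-input single-output system $(\bar A,\bar b,\bar c)$ of order $\bar n$, with $\bar A$ Hurwitz. Put $h=-\bar A^{-1}\bar b$, and assume that the static gain $\bar ch$ is nonzero. We consider $m$ copies with coupled outputs,
\begin{equation}
A=I_m\otimes\bar A,\qquad B=I_m\otimes\bar b,\qquad C=I_m\otimes\bar c+\sigma G,
\label{eq:network}
\end{equation}
and define the critical coupling
\[
\sigma_c=|\bar ch|/\|h\| .
\]
The simplest example is $P(s)=(I+\sigma G)/(s+1)$, for which $\sigma_c=1$. The subsystem and $\sigma$ are fixed, constants may depend on them, and \emph{with high probability} means with probability tending to one as $m\to\infty$.

In Assumption~\ref{ass} we can take $U=I_m\otimes h/\|h\|$, which gives $\alpha_j=\sigma_c$ for all $j$. If $\sigma>\sigma_c$, the assumption thus holds with $\tau=1-\sigma_c^2/\sigma^2$. Moreover,
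\begin{equation}
P(0)=(\bar ch)I+\sigma\|h\|\tilde G,
\label{eq:P0}
\end{equation}
where $\tilde G=GU$ is an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. By \eqref{eq:normG}, $\|G\|\le2+\sqrt{\bar n}$ with high probability. Since $H(s)-H(0)=s(sI-A)^{-1}A^{-1}B$, there is then a constant $\beta$ such that
\begin{equation}
\|H(s)\|\le\beta,\qquad\|H(s)-H(0)\|\le\beta|s|,\qquad\|P(s)-P(0)\|\le\beta|s|\qquad\text{for }\re s\ge0.
\label{eq:beta}
\end{equation}
We need a quantitative form of the classical low-gain argument \cite{Davison2}.

\begin{lemma}
\label{lem:lowgain}
Assume \eqref{eq:beta}. Let $N\in\R^{m\times m}$ and $b\ge1$ satisfy $\|(sI+P(0)N)^{-1}\|\le b/|s+1|$ for $\re s\ge0$, and put $\kappa=1/(2b\beta\|N\|)$. Then the controller $\kappa N/s$ is stabilizing, and $J\le2/\kappa+2b/\kappa^2$.
\end{lemma}

\begin{proof}
For $\re s\ge0$ we have $\|(sI+\kappa P(0)N)^{-1}\|\le b/|s+\kappa|$ and $\|\kappa(P(s)-P(0))N\|\le|s|/(2b)$. So $\Psi(s)=(sI+\kappa P(s)N)^{-1}$ exists and has norm at most $2b/|s+\kappa|$. The closed-loop characteristic polynomial $\det(sI-A)\det(sI+\kappa P(s)N)$ is therefore Hurwitz. From $R=\kappa HN\Psi$ we get $M\le1/\kappa$ and $\Omega\le1$. The identity
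\[
\Psi(s)-\Psi(0)=-\Psi(s)\big(sI+\kappa(P(s)-P(0))N\big)\Psi(0)
\]
gives $\|\Psi(s)-\Psi(0)\|\le3b^2|s|/\kappa^2$. Together with \eqref{eq:beta}, this yields $T\le1/\kappa+3b/(2\kappa^2)$.
\end{proof}

\subsection{Decentralized PI-control}
Without communication, the cost changes abruptly at $\sigma_c$, although the existence of a controller is not affected.

\begin{corollary}
\label{cor:dec}
For every $\sigma>0$, the network \eqref{eq:network} almost surely has a stabilizing decentralized integral controller. Furthermore, the following hold with high probability.

(i) If $\sigma<\sigma_c$, a decentralized integral controller with the same gain at all nodes is stabilizing, and its cost $J$ is bounded by a constant.

(ii) If $\sigma>\sigma_c$, every admissible decentralized controller, of any order and with any pairing, has $J\ge\exp(c\,m^{1/6}/\sqrt{\log m})$, where $c>0$ is a constant.
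\end{corollary}

\begin{proof}
The leading principal minors of $P(0)$ are almost surely nonzero. By the Fisher--Fuller theorem \cite{FF}, there is then a real diagonal $N$ such that $P(0)N$ has positive eigenvalues. Lemma~\ref{lem:lowgain} applies, with $b$ and $\beta$ depending on $G$.

For (i), take $N=I/(\bar ch)$ and $\rho=\sigma/\sigma_c<1$, so that $P(0)N=I\pm\rho\tilde G$. Bai and Yin \cite{BY} proved that $\limsup_m\|\tilde G^j\|\le j+1$ almost surely for each fixed $j$. Choose $j_0$ with $(j_0+2)\rho^{j_0}\le1/2$. With high probability $\|\tilde G^j\|\le j+2$ for all $j\le j_0$, and then
\[
\sum_{j\ge0}\|(\rho\tilde G)^j\|\le2\sum_{j<j_0}(j+2)\rho^j\le\frac4{(1-\rho)^2}.
\]
By the Neumann series, Lemma~\ref{lem:lowgain} applies with $b=4/(1-\rho)^2$. Part (ii) is \eqref{eq:Jbound} with $q=m$ and $n=\bar nm$.
\end{proof}

\subsection{Distributed PI-control by average consensus}
We can now determine how much communication is needed above the critical coupling.

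\begin{corollary}
\label{cor:main}
Consider the network \eqref{eq:network} with $\sigma>\sigma_c$. There is a constant $c>0$ such that the following hold with high probability.

(i) For every $\ell\ge0$ and every graph, every admissible controller that uses $\ell$ signals per node satisfies
\[
\log\big(m(1+J)\big)\ge\frac c{\sqrt{\log m}}\Big(\frac{\sqrt m}{\ell+1}\Big)^{1/3}.
\]

(ii) On the $m_1\times m_2$ grid, with $m=m_1m_2$ and $m_1\le m_2$, every admissible controller that uses $\ell$ signals per node, $1\le\ell\le m_2$, satisfies
\[
\log\big(m(1+J)\big)\ge\frac c{\sqrt{\log m}}\Big(\frac{m_2}\ell\Big)^{1/6}.
\]

(iii) On the same grid, the gains of the controller \eqref{eq:dapi}, which uses $4m_2$ signals per node, can be chosen so that it is stabilizing, removes all static errors, and has $J\le m^3$.
\end{corollary}

\begin{remark}
By (i), polynomial cost requires $\ell$ to be at least of order $\sqrt m/(\log m)^{9/2}$ on every graph. By (iii), $4\sqrt m$ signals suffice on a square grid. Up to logarithmic factors, the square grid is thus as good as the complete graph. On a general grid, the least sufficient $\ell$ lies between a constant times $m_2/(\log m)^9$ and $4m_2$. A string therefore needs almost $m$ signals per node.
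\end{remark}

\begin{proof}
Since $\sum_{q\ge m}3n^{-q}\to0$, the bound \eqref{eq:Jbound} holds with high probability for all $q\ge m$ simultaneously. Its left side is at most a constant times $\log(m(1+J))$. Taking $q=m(\ell+1)^2$ gives (i).

For (ii), cut the grid into at most $2m_2/\ell$ strips, each of at most $\ell$ consecutive columns. A strip has at most $m_1\ell$ nodes, of which at most $2m_1$ have a neighbor outside it. It thus has at most $3m_1\ell$ inputs and at most $3m_1\ell$ outputs. Fix $s$ such that the matrix $\Theta(s)$ of the controller is finite and $I-\Theta(s)$ is invertible. For $\vartheta\ne1$ close to one, all principal submatrices of $I-\vartheta\Theta(s)$ are invertible. In the diagram given by $\vartheta\Theta(s)$ we can then eliminate the internal signals of each strip. What remains has at most
\[
q=(3m_1\ell)^2\cdot\frac{2m_2}\ell=\frac{18\,m^2\ell}{m_2}
\]
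scalar blocks. Letting $\vartheta\to1$ shows that $K(s)$ lies in the closure of $\mathcal K_q$. So the controller has complexity at most $q$, and \eqref{eq:Jbound} gives (ii).

For (iii) we use \cite[Theorem~3.3]{SST}: if $Q$ is a fixed real $m\times m$ matrix plus independent $\mathcal N(0,\varsigma^2)$ entries, then $\Pr(\|Q^{-1}\|\ge x)\le2.35\sqrt m/(x\varsigma)$. By \eqref{eq:P0}, $N=P(0)^{-1}$ satisfies $\|N\|\le m\log m$ with high probability. Lemma~\ref{lem:lowgain} with $b=1$ gives a stabilizing centralized controller $\kappa N/s$ with $J=O(m^2\log^2m)$. Theorem~\ref{th:upper} with $K^P=0$ and $K^I=\kappa N$ completes the proof.
\end{proof}

\begin{remark}
\label{rem:mixed}
The lower bounds in Corollaries~\ref{cor:dec} and~\ref{cor:main} also hold, with smaller $c$, for the mixed-sensitivity cost $J'=1+\|S/s\|_\infty+\|KS\|_\infty$, which involves only $e$ and $u$. Indeed, $R=HKS$ gives $M+\Omega=O(J')$. Let $N=P(0)^{-1}$. If $|s|\le1/(2\beta\|N\|)$, then $\|P(s)^{-1}\|\le2\|N\|$, and $R=HP^{-1}(I-S)$ gives $\|R(s)-R(0)\|=O((1+\|N\|)^2J'|s|)$. For all other $s$, $\|R(s)-R(0)\|\le2M\le4\beta\|N\|M|s|$. Hence $J\le m^3J'^2$ for all admissible controllers, with high probability.
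\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}
For identical stable subsystems with dense Gaussian output coupling, we have shown that LTI integral control has two thresholds. Below the critical coupling, no communication is needed for bounded cost. Above it, polynomial cost requires about $\sqrt m$ signals per node on every graph, and averaging on a square grid attains this number. Raising the order of the local controllers cannot replace the missing signals. The lower bound was proved for arbitrary plant dynamics, under a quantitative version of the rank condition of \cite{ADSJ}.

The results do not conflict with the success of scalar averaging in frequency control. There the network is passive, and all nodes track one common reference. Our bounds show that scalar averaging cannot achieve polynomial cost for general linear systems with independent references.

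The bounds are asymptotic, and the constants in our proof are too weak to be informative for moderate $m$. We do not claim that the exponent $1/6$ in \eqref{eq:Jbound} or the logarithmic factors are optimal, and the case $\sigma=\sigma_c$ is not treated. The links are ideal, and the cost does not charge for the averaging gain $\gamma$. Finally, the lower bound uses linearity and time invariance in an essential way. A time-varying controller can multiplex signals or send them through the plant, so it calls for a different measure of communication.

\end{document}
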